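\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{parskip}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\JJ{\mathbb{J}}
\def\TT{\mathbb{T}}
\def\MM{\mathbf{M}}
\def\dd{\,{\rm d}}
\def\vt{\vartheta}

\begin{document}
\title{Hidden Markov Model Where Losing the Signal Improves Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden linear Gaussian process is observed in low noise, and the observation
coefficient or the state diffusion coefficient passes through zero at times
that depend on an unknown parameter. Let $\eta$ be the ratio of observation
noise to state noise. Without zeros, the optimal mean squared error is known
to be of order $\eta$. We show that if the observation coefficient has
$k\geq1$ simple zeros, then the maximum likelihood and Bayes estimators
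converge at the rate $\eta^{3/4}$ to a mixed normal law, which is Cauchy for
$k=1$. We find the exact asymptotics of the local minimax risk for every power
loss and prove that both estimators attain it. The quadratic risk is of order
$\eta^{5/4}/\sqrt{\ln(1/\eta)}$ for one zero, $\eta^{3/2}\ln(1/\eta)$ for two,
and $\eta^{3/2}$ for three or more. If only the state coefficient vanishes, it
is of order $\eta/\ln(1/\eta)$. The main tool is an expansion of the
likelihood ratio that remains valid on the rare paths which determine the risk.
\end{abstract}

\noindent MSC 2020 Classification: 62M05, 62F12, 62C20.

\noindent {\sl Key words}: \textsl{Kalman--Bucy filter, vanishing coefficients,
small noise, Cauchy limit, exact minimax risk.}

\section{Introduction}

The object of this paper is the linear system
\begin{align}
\label{X}
{\rm d}X_t&=f(\vt,t)Y_t\dd t+\varepsilon\sigma(t)\dd W_t,& X_0&=0,\\
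\label{Y}
{\rm d}Y_t&=a(\vt,t)Y_t\dd t+\psi_\varepsilon b(\vt,t)\dd V_t,& Y_0&=0,
\end{align}
driven by independent Wiener processes $W$ and $V$. Only
$X^T=(X_t,\,0\le t\le T)$ is observed. The only unknown is $\vt$, which lies
in a bounded interval $\Theta=(\alpha,\beta)$. Division by $\psi_\varepsilon$
shows that the experiment depends on the noise intensities only through their
ratio. We put
\[
\eta=\varepsilon/\psi_\varepsilon,\qquad \ell=\ln(1/\eta),\qquad
S(\vt,t)=f(\vt,t)\,b(\vt,t),
\]
and let $\eta\to0$. A dot stands for $\partial/\partial\vt$ and a prime for
$\partial/\partial t$.

If $m(\vt,t)$ is the Kalman--Bucy filter run with the value $\vt$, the
likelihood is \cite{LS}
\[
L(\vt,X^T)=\exp\left\{\int_0^T\frac{f(\vt,t)m(\vt,t)}{\varepsilon^2\sigma(t)^2}\dd X_t
-\int_0^T\frac{f(\vt,t)^2m(\vt,t)^2}{2\varepsilon^2\sigma(t)^2}\dd t\right\}.
\]
The maximum likelihood estimator (MLE) $\hat\vt_\varepsilon$ is any maximizer
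of $L$ on $[\alpha,\beta]$. The Bayes estimator (BE) $\tilde\vt_\varepsilon$
is the posterior mean for a continuous positive prior density on $\Theta$.

Kutoyants studied these estimators for $\psi_\varepsilon=1$ in \cite{K19} and
for $\psi_\varepsilon=\varepsilon^\delta$, $0<\delta<1/3$, in \cite{K20}. He
showed that they are asymptotically normal and efficient, with
\begin{equation}
\label{reg}
\Ex_\vt(\hat\vt_\varepsilon-\vt)^2\sim\frac{\eta}{{\rm I}(\vt)},\qquad
{\rm I}(\vt)=\int_0^T\frac{\dot S(\vt,t)^2}{2|S(\vt,t)|\sigma(t)}\dd t .
\end{equation}
Thus more state noise gives a smaller error, and $f$ and $b$ matter only
through their product. One-step estimators and adaptive filters for this model
are constructed in \cite{K24}. An information of the same form governs
volatility estimation from noisy data \cite{GJ}, \cite{R}.

The result \eqref{reg} requires $f$ and $b$ to be separated from zero. This
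excludes the most familiar example, a sinusoid with random amplitude.
Chernoyarov and Kutoyants \cite{CK} take that example as their motivation, but
their theorem is for a strictly positive periodic $f$. We therefore ask:
{\it how accurately can $\vt$ be estimated if the signal disappears at some
instants?} We know of no earlier answer.

At a simple zero of $S$ that moves with $\vt$, the integral in \eqref{reg}
diverges logarithmically, which suggests a logarithmic gain. This turns out to
be right for zeros of $b$ and wrong for zeros of $f$. Suppose that $S$ has such
zeros and that $k$ of them belong to $f$. Theorem \ref{T1} gives the following
orders, together with exact constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
zeros of $f$&rate of the MLE and BE&limit law&minimax quadratic risk\\ \hline
$k=0$&$\sqrt{\eta/\ell}$&normal&$\eta/\ell$\\
$k=1$&$\eta^{3/4}$&Cauchy&$\eta^{5/4}/\sqrt\ell$\\
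$k=2$&$\eta^{3/4}$&mixed normal&$\eta^{3/2}\,\ell$\\
$k\ge3$&$\eta^{3/4}$&mixed normal&$\eta^{3/2}$
\end{tabular}
\end{center}

Here is the reason, stated informally. Where $f\ne0$, a change of $f$ can be
largely absorbed by rescaling the unseen path. At a zero $\tau$ of $f$ this is
impossible, and a time interval of length $\sqrt\eta$ around $\tau$ supplies
information of order $\eta^{-3/2}(Y_\tau/\psi_\varepsilon)^2$. Usually this
exceeds the information in all the remaining observations, which is of order
$\ell/\eta$. The exception is the rare event that $Y$ is close to zero at all
$k$ zeros of $f$. For the loss $|\bar\vt-\vt|^p$ with $p\ge k$, this event
determines the risk.

Several ingredients have precedents in other models. A logarithmic gain from a
divergent information is known for independent observations \cite{W},
\cite{IH}. A Cauchy limit caused by random information occurs in explosive
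autoregression \cite{Wh}. In communication over fading channels, errors are
dominated by the event that all branches fade at once \cite[Chapter 3]{TV}.
The general theory of mixed normal experiments \cite{Je} does not give the
risks above: for $p\ge k$ the limit experiment has infinite risk, so it
determines neither the order nor the constant. We follow the likelihood ratio
method of Ibragimov and Khasminskii \cite{IH}, but apply it conditionally on
the values of the filter at the zeros of $f$.

\section{Main result}

We work with the system \eqref{X}--\eqref{Y} under the following assumptions.

{\it Conditions ${\cal A}$.}
\begin{description}
\item[${\cal A}_1$.] {\it The functions $f,a,b$ are of class $C^3$ on
$[\alpha,\beta]\times[0,T]$, and $\sigma$ is positive and of class $C^3$ on $[0,T]$.}
\item[${\cal A}_2$.] {\it For every $\vt\in[\alpha,\beta]$ the function
$S(\vt,\cdot)$ has at least one zero. All its zeros lie in $(0,T)$, and
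$S'\ne0$, $\dot S\ne0$ at each of them.}
\item[${\cal A}_3$.] {\it $\eta=\varepsilon/\psi_\varepsilon\to0$.}
\end{description}

By the implicit function theorem the zeros form finitely many disjoint,
strictly monotone curves $\tau_1(\vt),\dots,\tau_n(\vt)$. In particular
$|S(\vt,\cdot)|$ determines $\vt$, so no identifiability condition is needed.
Since $S'\ne0$, exactly one of $f$ and $b$ vanishes along each curve. Let
$\tau_1,\dots,\tau_k$ be the zeros of $f$, where $0\le k\le n$. Define
\[
K=\sqrt2\,\Gamma(3/4)^2\approx2.1236,\qquad
\mu_j=\frac{K\dot f^2}{\sigma^{3/2}|S'|^{1/2}}\bigg|_{t=\tau_j},\qquad
\lambda=\sum_{j=1}^n\frac{\dot S^2}{2\sigma|S'|}\bigg|_{t=\tau_j},
\]
and
\[
\xi=\left(\sqrt{\mu_j}\;Y_{\tau_j}/\psi_\varepsilon\right)_{1\le j\le k}.
\]
The vector $\xi$ is centered Gaussian. Its covariance matrix
$\Sigma=\Sigma(\vt)$ is nondegenerate and does not depend on $\varepsilon$.
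For $k=0$ we put $|\xi|=0$ and $\det\Sigma=1$. Let $\zeta\sim{\cal N}(0,1)$ be
independent of $\xi$, and let $c_p=\Ex|\zeta|^p$. For $p>0$ define a rate
$\phi_p(\eta)$ and a constant $C_p(\vt)$ by
\begin{align*}
p<k:&\quad\phi_p=\eta^{3p/4},&
C_p&=c_p\,\Ex_\vt|\xi|^{-p},\\
p=k:&\quad\phi_p=\eta^{3p/4}\,\ell,&
C_p&=\frac{c_p}{2^{k/2+1}\,\Gamma(k/2)\sqrt{\det\Sigma}},\\
p>k:&\quad\phi_p=\frac{\eta^{p/2+k/4}}{\ell^{(p-k)/2}},&
C_p&=\frac{c_p\,\Gamma((p-k)/2)}{2^{k/2}\,\Gamma(p/2)\,\lambda^{(p-k)/2}\sqrt{\det\Sigma}} .
\end{align*}
The true value of the parameter is $\vt_0\in\Theta$.

\begin{theorem}
\label{T1}
Let conditions ${\cal A}$ hold, and let $\vt^*_\varepsilon$ be the MLE or the BE.

{\rm(i)} We have
\[
\frac{\vt_\varepsilon^*-\vt_0}{\eta^{3/4}}\Longrightarrow\frac{\zeta}{|\xi|}
\quad\text{if }k\ge1,\qquad
\sqrt{\frac\ell\eta}\,(\vt_\varepsilon^*-\vt_0)\Longrightarrow
\frac{\zeta}{\sqrt\lambda}\quad\text{if }k=0 .
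\]

{\rm(ii)} For every $p>0$, uniformly for $\vt_0$ in compact subsets of $\Theta$,
\[
\Ex_{\vt_0}|\vt_\varepsilon^*-\vt_0|^p\sim
c_p\,\Ex_{\vt_0}\left(\frac{|\xi|^2}{\eta^{3/2}}+\frac{\lambda\ell}{\eta}\right)^{-p/2}
\sim C_p(\vt_0)\,\phi_p(\eta).
\]

{\rm(iii)} For every $p>0$ and all estimators $\bar\vt_\varepsilon$,
\[
\lim_{\nu\to0}\ \liminf_{\eta\to0}\ \sup_{|\vt-\vt_0|\le\nu}
\frac{\Ex_\vt|\bar\vt_\varepsilon-\vt|^p}{\phi_p(\eta)}\ge C_p(\vt_0),
\]
with equality for the MLE and the BE.
\end{theorem}

\begin{proof}
Lemmas \ref{L1}--\ref{L4} describe the filter near the zeros and away from
them. Lemma \ref{L5} confines the estimators to a $\sqrt\eta$-neighborhood of
$\vt_0$, and Lemma \ref{L6} gives the conditional expansion there.

Besides the filtering equations and the innovation theorem \cite{LS}, we use
two standard facts.
\begin{description}
\item[(F1)] On the sum ${\cal P}$ of the Wiener chaoses of orders $0,1,2$, one
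has $\|P\|_N\le C(N)\|P\|_2$ for every $N<\infty$, where $\|\cdot\|_N$ is the
$L^N$ norm \cite[Theorem 5.10]{Ja}.
\item[(F2)] If adapted vector processes $g_\eta$ satisfy
$\int_0^Tg_\eta g_\eta^\top\dd t\to\Sigma_*$ in probability, with $\Sigma_*$
nonrandom, then $\int_0^Tg_\eta\dd W\Rightarrow{\cal N}(0,\Sigma_*)$
(\cite[Lemma 1.8]{K94} and the Cram\'er--Wold device).
\end{description}

Let $\Phi=\exp\int_0^ta(\vt,s)\dd s$. Replace ${\rm d}X$, $Y$, $f$, $b$ by
${\rm d}X/(\psi_\varepsilon\sigma)$, $Y/(\psi_\varepsilon\Phi)$,
$f\Phi/\sigma$, $b/\Phi$. This preserves conditions ${\cal A}$, the
likelihood, $\xi$ and $\lambda$. So we may assume that
\[
{\rm d}X_t=fY_t\dd t+\eta\dd W_t,\qquad {\rm d}Y_t=b\dd V_t .
\]
With $A=f\gamma/\eta$, the filtering equations are
\begin{equation}
\label{KB}
{\rm d}m=\eta^{-1}A\,({\rm d}X_t-fm\dd t),\qquad
\gamma'=b^2-\eta^{-2}f^2\gamma^2,\qquad m(0)=\gamma(0)=0 .
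\end{equation}
We put $q=fA/\eta\ge0$ and $U(s,t)=\exp(-\int_s^tq)$. Further,
\[
h=\sqrt\eta,\qquad \vt=\vt_0+hv,\qquad
\partial=\frac{\partial}{\partial v}=h\frac{\partial}{\partial\vt}.
\]
The functions $f,A,m,\dots$ are taken at $\vt$, and $f_0,A_0,m_0,\dots$ at
$\vt_0$. Probabilities and expectations refer to $\vt_0$, and $\eta$ is small.
Constants $c,C>0$ and remainders are uniform in $t$, in
$\vt\in[\alpha,\beta]$, and in $\vt_0$ from a compact subset of $\Theta$. In
statements restricted to $|v|\le H$ they may depend on $H$. Uniform limits are
proved by letting $\vt_0$ depend on $\eta$ and passing to subsequences along
which it converges.

Distances to the zeros are measured by
\[
\rho_f=h+|f|,\qquad\rho_b=h+|b|,\qquad
\rho=\rho_f\rho_b\asymp h+|S|\asymp h+\min_j|t-\tau_j| .
\]
Thus $ch\le\rho\le C\min(\rho_f,\rho_b)$ and
\begin{equation}
\label{int}
\int_0^T\rho^{-1/2}\dd t\le C,\qquad\int_0^T\rho^{-1}\dd t\le C\ell,\qquad
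\int_0^T\rho^{-r}\dd t\le Ch^{1-r}\quad(r>1).
\end{equation}
The interval $|t-\tau_j(\vt)|<h$ is called an $f$-{\it window} if $j\le k$ and
a $b$-{\it window} otherwise. Outside the $f$-windows $|f|\asymp\rho_f$, and
outside the $b$-windows $|b|\asymp\rho_b$.

A {\it weight} is a function $\omega=B\rho_f^{r_1}\rho_b^{r_2}$ with fixed real
exponents and any factor $B>0$ not depending on $t$. For $s\le t$ put
\[
\Lambda(s,t)=\eta^{-1}\int_s^t\rho\ \ge\ c(t-s)/h .
\]
The functions $\rho_f,\rho_b$ are Lipschitz and at least $h$, so
$\omega(s)/\omega(t)\le C(1+\Lambda(s,t))^C$. Hence, for each $c>0$,
\begin{equation}
\label{wt}
e^{-c\Lambda(s,t)}\omega(s)\le C\omega(t),\qquad
\int_0^te^{-c\Lambda(s,t)}\,\omega(s)\frac{\rho(s)}\eta\dd s\le C\omega(t).
\end{equation}

\begin{lemma}
\label{L1}
{\rm(a)} We have $\gamma\le C\eta\rho_b/\rho_f$ on $[0,T]$ and
$\gamma\ge c\eta\rho_b/\rho_f$ on $[\eta,T]$. Moreover
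$U(s,t)\le Ce^{-c\Lambda(s,t)}$.

{\rm(b)} Let $x'=-\tilde qx+\chi$ on $[t_0,t_1]$, where $\tilde q\ge q$. If
$|\chi|\le\omega\rho/\eta$ and $|x(t_0)|\le\omega(t_0)$ for a weight $\omega$,
then $|x|\le C\omega$ on $[t_0,t_1]$.

{\rm(c)} On $[h,T]$ we have $\eta q=|S|+O(\eta/\rho)$.

{\rm(d)} We have $|A|\le C\rho_b$ and, for $i=1,2$,
$|\partial^iA|\le Ch/\rho_f\le C\rho_b$ and $|\partial^iq|\le C\rho/\eta$.
\end{lemma}

\begin{proof}
(a) Let $\bar\gamma=B\eta\rho_b/\rho_f$. Since $\eta\le C\rho^2$, we have
$|\bar\gamma'|\le CB\eta/\rho_f^2\le CB\rho_b^2$. The right side of the Riccati
equation at $\bar\gamma$ equals $b^2-B^2\rho_b^2f^2/\rho_f^2$. So $\bar\gamma$
is a supersolution outside the $f$-windows for all large $B$, and a
subsolution outside the $b$-windows for all small $B$.

In an $f$-window, $\gamma$ grows by at most $Ch\asymp\eta\rho_b/\rho_f$,
because $\gamma'\le b^2$. In a $b$-window, $1/\gamma$ grows by at most
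$Ch/\eta^2\asymp\rho_f/(\eta\rho_b)$, because $(1/\gamma)'\le f^2/\eta^2$.
Hence each window only changes the constant $B$. Also $\gamma(\eta)\ge c\eta$,
since $Bt$ is a subsolution on $[0,\eta]$ for small $B$. This proves both
bounds on $\gamma$.

It follows that $q\ge c\rho/\eta$ outside $[0,\eta]$ and the $f$-windows. The
integral of $\rho/\eta$ over these exceptional sets is bounded, which gives
the bound on $U$.

(b) Use variation of constants, (a) and \eqref{wt}.

(c) In a window, $\eta q$ and $|S|$ are both $O(h)$, and $h\asymp\eta/\rho$.
Outside the windows, $x=\gamma-\eta|b/f|$ satisfies
\[
x'=-(q+|S|/\eta)\,x-\eta|b/f|',\qquad \big||b/f|'\big|\le C/\rho_f^2 .
\]
Take $\omega=C\eta^2/(\rho\rho_f^2)$. At the right end of a window,
$|x|\le C\eta\rho_b/\rho_f\le\omega$. The initial value at $t=0$ contributes
$O(e^{-c/h})$ for $t\ge h$. So (b) gives $|x|\le C\omega$, and it remains to
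note that $\eta q-|S|=f^2x/\eta$.

(d) The bound on $A$ follows from (a). For $i=1,2$ we have
$|\partial^i(f^2)|\le Ch\rho_f$, $|\partial^i(b^2)|\le Ch\rho_b$, and
$(\partial^i\gamma)'=-2q\,\partial^i\gamma+\chi_i$, where
\begin{align*}
\chi_1&=\partial(b^2)-\eta^{-2}\gamma^2\partial(f^2),\\
\chi_2&=\partial^2(b^2)-\eta^{-2}\left[\gamma^2\partial^2(f^2)
+4\gamma\,\partial\gamma\,\partial(f^2)+2f^2(\partial\gamma)^2\right].
\end{align*}
First for $i=1$ and then for $i=2$, we get $|\chi_i|\le Ch\rho_b/\rho_f$ and,
by (b), $|\partial^i\gamma|\le C\eta h/\rho_f^2$. Now differentiate
$A=f\gamma/\eta$ and $q=fA/\eta$.
\end{proof}

Let $\bar W$ be the innovation Wiener process, so that
${\rm d}X_t=f_0m_0\dd t+\eta\dd\bar W_t$ and ${\rm d}m_0=A_0\dd\bar W_t$. The
ratio $Z(v)=L(\vt_0+hv,X^T)/L(\vt_0,X^T)$ satisfies
\begin{equation}
\label{Z}
\ln Z(v)=\int_0^TD\dd\bar W-\frac12\int_0^TD^2\dd t,\qquad
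D=\frac{fm-f_0m_0}{\eta}.
\end{equation}
We split $D$ into a multiple of $m_0$ and a process with short memory. Define
nonrandom functions $R$ and $g$ by
\[
R'=-qR+\eta^{-1}Af_0,\qquad R(0)=f_0(0)/f(0),\qquad g=A-RA_0 .
\]
By \eqref{KB}, ${\rm d}(m-Rm_0)=-q(m-Rm_0)\dd t+g\dd\bar W$. Therefore
\[
D=w\,m_0+y,\qquad w=\frac{fR-f_0}\eta,\qquad
y_t=\int_0^t\kappa(t,s)\dd\bar W_s ,
\]
where $\kappa(t,s)=\eta^{-1}f(t)U(s,t)g(s)$. Both $w$ and $y$ vanish at $v=0$.

\begin{lemma}
\label{L2}
For all $\vt$,
\begin{equation}
\label{wall}
|R-1|\le\frac{Ch|v|}{\rho_f},\qquad |w|\le\frac{Ch|v|}{\rho\rho_f}.
\end{equation}
For $|v|\le H$, $i,j\in\{0,1,2\}$ and $s\le t$,
\begin{equation}
\label{wloc}
|\partial^iw|\le\frac{Ch}{\rho\rho_f}\le\frac{Ch}{\rho^2},\qquad
\left|\Ex\,\partial^iy_s\,\partial^jy_t\right|\le\frac{C}{\rho(s)}\,e^{-c\Lambda(s,t)} .
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}
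\label{R1}
(R-1)'=-q(R-1)+\eta^{-1}A(f_0-f),
\end{equation}
and the last term is $O(h|v|\rho_b/\eta)$. Lemma \ref{L1}(b) gives the bound on
$R-1$. In the $f$-windows, the bound on $w$ follows from
$\eta w=f(R-1)+f-f_0$. Outside them, $x=R-f_0/f$ satisfies
\begin{equation}
\label{R2}
x'=-qx-(f_0/f)',\qquad |(f_0/f)'|\le Ch|v|/\rho_f^2 .
\end{equation}
Here $x(0)=0$, and $|x|\le C|v|$ at the right ends of the $f$-windows. So
$|x|\le C\eta h|v|/(\rho\rho_f^2)$ by Lemma \ref{L1}(b). Since $w=fx/\eta$,
this proves \eqref{wall}.

Let $|v|\le H$. Then $\rho_f$ and $\rho_b$ at $\vt$ and at $\vt_0$ are
comparable. For $i\le2$ we have $|\partial^i(A(f_0-f))|\le Ch\rho_b$ and,
outside the $f$-windows,
\[
|\partial^i(f_0/f-1)|\le Ch/\rho_f,\qquad|\partial^i(f_0/f)'|\le Ch/\rho_f^2 .
\]
Differentiate \eqref{R1} and \eqref{R2} in $v$. The additional terms are lower
derivatives of the solution multiplied by $\partial q$ or $\partial^2q$, and
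these factors are $O(\rho/\eta)$. By induction on $i$, the argument above gives
$|\partial^i(R-1)|\le Ch/\rho_f$ and $|\partial^ix|\le C\eta h/(\rho\rho_f^2)$.
The bound on $\partial^iw$ follows.

Since $g=(A-A_0)-(R-1)A_0$, we also have $|\partial^ig|\le Ch/\rho_f$.
Moreover $|\partial^iU|\le C(1+\Lambda)^2U$. By \eqref{wt},
$|\partial^i\kappa(t,s)|\le Ch^{-1}e^{-c\Lambda(s,t)}$. The It\^o isometry and
\eqref{wt} with $\omega=1/\rho$ give the covariance bound.
\end{proof}

For $j\le k$ let $\JJ_j$ be an interval of fixed length centered at
$\tau_j(\vt_0)$. We take the length so small that these intervals are
separated from each other, from the zeros of $b$, and from $0$ and $T$. From
now on $\mu_j$ and $\lambda$ are taken at $\vt_0$.

\begin{lemma}
\label{L3}
Uniformly in $|v|\le H$,
\[
h\int_{\JJ_j}w^2\dd t=\mu_jv^2(1+o(1)).
\]
\end{lemma}

\begin{proof}
Let $v\ne0$. With $b,\dot f,f',S'$ evaluated at $(\vt,\tau_j(\vt))$, put
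\[
h_j=\frac{h}{|S'|^{1/2}},\quad t=\tau_j(\vt)+h_jx,\quad
\gamma(t)=b^2h_jG(x),\quad R(t)=1-\frac{\dot f\,hv}{f'h_j}\,r(x).
\]
On $\JJ_j$, Lemmas \ref{L1} and \ref{L2} give
\[
G\asymp\frac1{1+|x|},\qquad|r|\le\frac C{1+|x|},\qquad
\left|\frac{hw}v\right|\le\frac C{1+x^2}.
\]
Locally uniformly in $x$, we have $hw/v=\dot f\,(1-xr)+o(1)$, and
\eqref{KB}, \eqref{R1} become, up to terms $o(1)$,
\begin{equation}
\label{lim}
G'=1-x^2G^2,\qquad r'=xG(1-xr).
\end{equation}
By the Arzel\`a--Ascoli theorem and dominated convergence, it suffices to show
that $\int_{\mathbb R}(1-xr)^2\dd x=K$ for every solution of \eqref{lim} on
$\mathbb R$ with $G\asymp(1+|x|)^{-1}$ and $r$ bounded.

We use a function familiar from the theory of the tearing instability in
plasmas, where the constant $K$ also occurs (cf.\ \cite{FKR}):
\[
F(x)=\frac x2\int_0^1e^{-x^2s/2}(1-s^2)^{-1/4}\dd s .
\]
By dominated convergence, $F$ and $F'$ tend to zero at infinity. Also
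\[
x^2F-F''=-x\int_0^1\frac{\partial}{\partial s}
\left[(1-s^2)^{3/4}e^{-x^2s/2}\right]\dd s=x .
\]
Consequently $F-GF'$ is a bounded solution of the equation for $r$. Every
nonzero solution of the homogeneous equation $r'=-x^2Gr$ is unbounded as
$x\to-\infty$, so $r=F-GF'$. Using $F''=-x(1-xF)$, we obtain
\[
(1-xr)^2=(1-xF)^2+F'^2-(GF'^2)'=1-xF+(FF'-GF'^2)' .
\]
Finally $1-xF=-F''/x$, so
\begin{align*}
\int_{\mathbb R}(1-xr)^2\dd x
&=\frac12\int_0^1\!\int_{\mathbb R}(3s-x^2s^2)e^{-x^2s/2}\dd x\,(1-s^2)^{-1/4}\dd s\\
&=\sqrt{2\pi}\int_0^1s^{1/2}(1-s^2)^{-1/4}\dd s=\sqrt2\,\Gamma(3/4)^2 .\qedhere
\end{align*}
\end{proof}

For $0<\delta<1/2$ let
$\TT_\delta=\{t\in[0,T]:\min(t,\rho(t),\rho_0(t))\ge\eta^\delta\}$.

\begin{lemma}
\label{L4}
Fix $\delta\in(0,1/2)$, and suppose that $|v|\le H$ or that $\delta=1/8$. Then,
uniformly on $\TT_\delta$,
\begin{equation}
\label{var}
\|y_t\|_2=(1+o(1))\frac{\big||S|-|S_0|\big|}{\sqrt{2\eta|S|}}+o(\rho^{-1/2}).
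\end{equation}
Moreover, uniformly in $|v|\le H$,
\begin{equation}
\label{log}
\Ex\int_0^Ty^2\dd t=\lambda\ell v^2(1+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
Let $t\in\TT_\delta$ and $d=\eta^{1-\delta}\ell^2=o(h)$. We have
$\Lambda(t-d,t)\ge c\ell^2$ and $|g|\le C/h$. So the times $s<t-d$ contribute
less than any power of $\eta$ to $\Ex y_t^2=\int_0^t\kappa(t,s)^2\dd s$.

For $s\in[t-d,t]$ we have $f(s)/f(t)\to1$ and, by Lemma \ref{L1}(c),
$\eta q(s)/|S(t)|\to1$. Hence $\int_{t-d}^tU(s,t)^2\dd s\sim\eta/(2|S(t)|)$.
The identity $fg=\eta(q-q_0-wA_0)$, Lemma \ref{L1}(c) and \eqref{wall} give
\[
f(s)g(s)=|S(t)|-|S_0(t)|+O\left(d+\eta^{1-2\delta}h|v|\right).
\]
The remainder is $o(h)$ in both cases of the lemma; in the second, use
$h|v|\le\beta-\alpha$. This proves \eqref{var}.

For $|v|\le H$, \eqref{var} becomes
$\Ex y_t^2=v^2\dot S_0^2/(2|S_0|)+o(1/\rho)$. Its integral over $\TT_\delta$
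is $2\delta\lambda\ell v^2+o(\ell)$. By \eqref{wloc}, the complement of
$\TT_\delta$ contributes at most $C+C(\frac12-\delta)\ell$. Letting
$\delta\uparrow1/2$, we get \eqref{log} uniformly on $v_1\le|v|\le H$, for each
$v_1>0$.

Let $\|\cdot\|$ be the norm of $L^2({\rm d}t\times\Pb)$. Taylor's formula,
\eqref{wloc} and \eqref{int} give
$\big\|y-v\,\partial y|_{v=0}\big\|\le Cv^2\sqrt\ell$. So
$\|y\|/(|v|\sqrt\ell)$ varies by at most $Cv_1$ on $0<|v|\le v_1$. Letting
$v_1\to0$ extends \eqref{log} to all $|v|\le H$.
\end{proof}

\begin{lemma}
\label{L5}
For every $N>0$ there is $H\ge1$ such that
\[
\Pb\Big(\sup_{|v|\ge H}Z(v)>\eta^N\Big)=O(\eta^N).
\]
\end{lemma}

\begin{proof}
Let $|v|\ge H\ge1$ and $\TT=\TT_{1/8}$, and put
\[
B=\Ex\int_\TT y^2\dd t,\qquad B_*=\int_\TT\frac{(|S|-|S_0|)^2}{2\eta|S|}\dd t .
\]
We first show that for small $\eta$, with $c$ independent of $H$,
\begin{equation}
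\label{B}
B\ge c\max(v^2,H^2\ell).
\end{equation}
By \eqref{var}, $\sqrt B\ge(1+o(1))\sqrt{B_*}-o(\sqrt\ell)$, so it is enough to
prove this for $B_*$. If $h|v|\le\eta^{1/4}$, then $S/S_0\to1$ on $\TT$, and
$|S-S_0|\ge ch|v|$ in a fixed neighborhood of $\tau_1$. Hence
$B_*\ge cv^2\ell$.

If $h|v|>\eta^{1/4}$, then $v^2\ge H^2\ell$, and we use the inequality
\[
\int_0^T(|S|-|S_0|)^2\dd t\ge c(\vt-\vt_0)^2 .
\]
For $\vt$ close to $\vt_0$ it follows by integrating over an interval on which
$S_0$ and $\dot S_0$ are separated from zero. For the other $\vt$ it follows by
compactness, because $|S|$ determines $\vt$. The integrand is at most
$C(\vt-\vt_0)^2$, and the measure of $[0,T]\setminus\TT$ tends to zero. So
$B_*\ge cv^2$, and \eqref{B} is proved.

For $s\le t$ in $\TT$, \eqref{var} and \eqref{wt} give
\[
|\Ex y_sy_t|=\left|\frac{f(t)}{f(s)}\right|U(s,t)\,\Ex y_s^2
\le Cv^2\eta^{-1/8}e^{-c(t-s)/h}.
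\]
The variance of $\int_\TT y^2\dd t$ is
$2\int_\TT\int_\TT(\Ex y_sy_t)^2\dd s\dd t$. With \eqref{wall} this yields
\[
\Big\|\int_\TT y^2\dd t-B\Big\|_2\le Cv^2\eta^{1/8},\qquad
\Big\|\int_\TT w^2m_0^2\dd t\Big\|_2\le Cv^2\eta^{1/2}.
\]
Since $D^2\ge y^2/2-w^2m_0^2$, it follows from \eqref{B}, (F1) and Markov's
inequality that $\Pb(\int_0^TD^2\dd t<B/4)=O(\eta^{N_1})$ for every $N_1$.
By \eqref{Z} and the exponential supermartingale inequality,
$\Ex\,Z(v)^{1/2}\exp(\frac18\int_0^TD^2\dd t)\le1$. Therefore
\begin{equation}
\label{pt}
\Pb\left(Z(v)>\eta^{N+1}\right)\le O(\eta^{N_1})+\eta^{-(N+1)/2}e^{-B/32}
=O(\eta^{N_1}),
\end{equation}
if $H$ is large enough in terms of $N$ and $N_1$.

It remains to pass to the supremum. By Lemma \ref{L1}(d) and $U\le1$, the
functions $R,w,\kappa$ and their first derivatives in $v$ are bounded by a
power of $1/\eta$ for all $\vt$. So
$\Ex\int(\partial\ln Z)^2\dd v\le\eta^{-N_0}$ for some fixed $N_0$. Outside an
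event of probability $\eta^N$, the Cauchy--Schwarz inequality then shows that
$\ln Z$ changes by at most $1$ on every interval of length $\eta^{N_0+N}$.
Apply \eqref{pt} with $N_1=N_0+2N+1$ on a grid of this step, and sum over the grid.
\end{proof}

We now condition on the Gaussian vector $z=(z_j)_{j\le k}$, where
$z_j=m_0(\tau_j(\vt_0))$. For $k=0$ the conditioning is void. Since
$\Ex(m_0(t)-Y_t)^2=\gamma_0(t)\le Ch$, the covariance matrix of
$(\sqrt{\mu_j}z_j)_{j\le k}$ is $\Sigma+o(1)$. Put
\[
J=h^{-1}\sum_{j\le k}\mu_jz_j^2+\lambda\ell .
\]
The point of the next lemma is that it holds uniformly down to $z=0$.

\begin{lemma}
\label{L6}
Fix $H\ge1$. There are random variables $\Xi\ge1$ and $\Delta_\eta$ such that,
for $|u|\le H\sqrt J$,
\begin{gather*}
\ln Z(u/\sqrt J)=\Psi(u)-\frac{u^2}2(1+o(1)),\\
|\Psi(u)|\le\Xi|u|,\qquad|\Psi(u)-u\Delta_\eta|\le\Xi|u|^{3/2}\ell^{-1/4},
\end{gather*}
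where $o(1)$ is bounded by a nonrandom quantity tending to zero. For a
suitable version $\Pb^x$ of the conditional law given $z=x$, we have
$\Ex^x\Xi^N\le C(N)(1+|x|)^{2N}$ for all $N>0$, and
$\Delta_\eta\Rightarrow{\cal N}(0,1)$ under $\Pb^x$, uniformly for bounded $x$.
\end{lemma}

\begin{proof}
Put $\tilde m=m_0-\sum_jz_j{\bf 1}_{\JJ_j}$ and $\tilde y=w\tilde m+y$, so
that $D=\sum_jz_jw{\bf 1}_{\JJ_j}+\tilde y$. Define
\[
Q_1=\int_0^Twm_0\dd\bar W-\sum_jz_j\int_{\JJ_j}w\dd\bar W,\qquad
Q_2=\int_0^T\tilde y^2\dd t-\Ex\int_0^Ty^2\dd t,
\]
and let $\MM(v)=(M_0,\dots,M_k)$, where
\begin{align*}
M_0&=\frac1{\sqrt{\lambda\ell}}\left(\int_0^Ty\dd\bar W+Q_1-\frac{Q_2}2\right),\\
M_j&=\sqrt{\frac h{\mu_j}}\left(\int_{\JJ_j}w\dd\bar W-\int_{\JJ_j}w\tilde y\dd t\right),
\qquad 1\le j\le k .
\end{align*}
These variables belong to the space ${\cal P}$ generated by $\bar W$, and
$\MM(0)=0$. By \eqref{Z} and Lemmas \ref{L3} and \ref{L4},
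\begin{equation}
\label{exp}
\ln Z(v)=\sqrt J\,\langle{\bf e},\MM(v)\rangle-\frac{Jv^2}2(1+o(1)).
\end{equation}
Here ${\bf e}=J^{-1/2}(\sqrt{\lambda\ell},z_1\sqrt{\mu_1/h},\dots,z_k\sqrt{\mu_k/h})$
is a unit vector depending only on $z$.

{\it Moment bounds.} We claim that
\begin{equation}
\label{M}
\|\partial^i\MM(v)\|_2\le C,\qquad |v|\le H,\quad i=0,1,2 .
\end{equation}
The bounds \eqref{wloc} are the same for all $i$, so by the Leibniz rule it is
enough to write the argument for $i=0$. We use \eqref{int} throughout.

Since $A_0$ is bounded, $\|\tilde m\|_2\le C\rho_f^{1/2}$. Hence
$\|w\tilde m\|_2\le Ch\rho^{-3/2}$ and
$\|y\|_2+\|\tilde y\|_2\le C\rho^{-1/2}$. For $j\ge1$ the claim follows from
\[
h\int w^2\le Ch^3\int\rho^{-4}\le C,\qquad
\sqrt h\int|w|\,\|\tilde y\|_2\le Ch^{3/2}\int\rho^{-5/2}\le C.
\]
For $M_0$ we have $\|\int y\dd\bar W\|_2\le C\sqrt\ell$, and we show that $Q_1$
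and $Q_2$ are bounded in $L^2$.

Outside the left halves of the intervals $\JJ_j$, the contribution to $Q_1$ is
the It\^o integral of $w\tilde m$. Its second moment is at most
$Ch^2\int\rho^{-3}\le C$. On a left half $[t_j,\tau_j]$, integration by parts
turns the contribution into
\[
-\int_{t_j}^{\tau_j}\Big(\int_{t_j}^tw\dd\bar W\Big)A_0(t)\dd\bar W_t
-\int_{t_j}^{\tau_j}wA_0\dd t .
\]
Its second moment is at most $C\int w^2\rho+C(\int|w|)^2\le C$.

In $Q_2$, the term $\int(\tilde y^2-y^2)$ has norm at most
$C\int(h\rho^{-2}+h^2\rho^{-3})\le C$. Finally, the Gaussian fourth moment
formula and \eqref{wloc} give
\begin{equation}
\label{V}
{\rm Var}\int_0^T\partial^iy\,\partial^jy\dd t
\le C\iint_{s<t}\frac{e^{-c(t-s)/h}}{\rho(s)^2}\dd s\dd t\le C .
\end{equation}
Thus $\|\partial^iQ_1\|_2+\|\partial^iQ_2\|_2\le C$, and \eqref{M} holds.

{\it Joint convergence.} At $v=0$ we have $w=\tilde y=0$. So, with a remainder
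measured in $L^2$,
\[
\partial M_0(0)=\frac1{\sqrt{\lambda\ell}}\int_0^T\partial y\dd\bar W+O(\ell^{-1/2}),\qquad
\partial M_j(0)=\sqrt{\frac h{\mu_j}}\int_{\JJ_j}\partial w\dd\bar W .
\]
The quadratic variations of these integrals tend to $1$ in probability. This
follows from \eqref{V} and from Lemmas \ref{L3} and \ref{L4}, divided by
$v^2$, with $v\to0$.

The integrals with different $j\ge1$ have disjoint supports. Their
covariations with the first integral have $L^1$ norm at most
$C\ell^{-1/2}h^{3/2}\int\rho^{-5/2}\to0$. The covariations with
$z_i=\int_0^{\tau_i}A_0\dd\bar W$ have $L^1$ norm at most
$C\ell^{-1/2}\int\rho^{-1/2}\to0$ for the first integral, and at most
$Ch^{3/2}\int\rho^{-2}\to0$ for the others. By (F2), $(z,\partial\MM(0))$
converges in law to a pair of independent Gaussian vectors. The first is
nondegenerate and the second is standard.

{\it Conditioning.} Split the Gaussian space of $\bar W$ into the span of $z$
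and its orthogonal complement. Each $P\in{\cal P}$ has a unique representation
$P=\sum_{|\iota|\le2}z^\iota P_\iota$, with multi-indices $\iota$, in which the
$P_\iota\in{\cal P}$ are functions of the complement. The covariance of $z$ is
bounded and uniformly nondegenerate, so $\|P_\iota\|_2\le C\|P\|_2$. We define
$\Pb^x$ by substituting $x$ for $z$.

The coefficient processes $\MM_\iota(v)$ satisfy \eqref{M}. By (F1), their
norms in the Sobolev space $W^{2,2}[-H,H]$ have bounded moments of all orders.
Put
\[
\Xi=C(1+|z|)^2\Big(1+\sum_\iota\|\MM_\iota\|_{W^{2,2}}\Big),\qquad
\Delta_\eta=\langle{\bf e},\partial\MM(0)\rangle ,
\]
and $\Psi(u)=\sqrt J\langle{\bf e},\MM(u/\sqrt J)\rangle$. The $W^{2,2}$ norm
controls the supremum of the first derivative and its H\"older constant of
order $1/2$. Together with \eqref{exp} and $J\ge\lambda\ell$, this gives the
expansion, the bounds on $\Psi$ and the bound on $\Ex^x\Xi^N$.

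Let $\chi$ be bounded and Lipschitz. The functions
$x\mapsto\Ex^x\chi(\partial\MM(0))$ are Lipschitz on bounded sets, uniformly in
$\eta$, so they are relatively compact for locally uniform convergence. By the
joint convergence just proved, every limit point is constant and equal to the
standard Gaussian mean of $\chi$. Hence $\partial\MM(0)$ is asymptotically
standard Gaussian under $\Pb^x$, uniformly for bounded $x$. Under $\Pb^x$ the
unit vector ${\bf e}$ is nonrandom, so $\Delta_\eta\Rightarrow{\cal N}(0,1)$.
\end{proof}

We can now prove the theorem. Fix $p>0$ and take $H$ from Lemma \ref{L5} with
$N=p+2$. Let $\vt^H$ be the MLE or the BE computed on the interval $|v|\le H$.
If the MLE lies in this interval, we choose it as the restricted maximizer.
Put $u^*=\sqrt{J/\eta}\,(\vt^H-\vt_0)$. Let $\Pi$ be the posterior law of
$u=v\sqrt J$ conditioned on $|v|\le H$, and let $\pi_H$ be the posterior
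probability of $|v|>H$.

By Lemma \ref{L6},
\[
-\Xi|u|-u^2\le\ln Z(u/\sqrt J)\le\Xi|u|-u^2/4 .
\]
So $\int Z(u/\sqrt J)\dd u\ge c/\Xi$, and $Z(u/\sqrt J)\le e^{-u^2/8}$ for
$8\Xi\le|u|\le H\sqrt J$. For both estimators this gives $|u^*|\le C\Xi$. On
bounded sets of $u$, Lemma \ref{L6} approximates $\ln Z$ uniformly by
$u\Delta_\eta-u^2/2$. Combining this with the tail bound, we obtain
\begin{equation}
\label{bvm}
u^*-\Delta_\eta\to0,\qquad\|\Pi-{\cal N}(\Delta_\eta,1)\|_{\rm TV}\to0
\end{equation}
in $\Pb^x$-probability, uniformly for bounded $x$.

Outside the event of Lemma \ref{L5}, the MLE equals its restricted version, and
\[
\pi_H\le C\eta^N\Xi\sqrt{J/\eta}\le C\eta^{N-1}\Xi\,(1+|z|).
\]
The BE differs from its restricted version by at most $(\beta-\alpha)\pi_H$. Hence
\begin{equation}
\label{neg}
\Ex|\vt_\varepsilon^*-\vt^H|^p+\Ex\,\pi_H=O(\eta^p)=o(\eta^{3p/4}).
\end{equation}
Since $\phi_p\ge\eta^{3p/4}$ for small $\eta$, it suffices to prove (i) and
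(ii) for $\vt^H$. By \eqref{bvm}, $u^*$ is asymptotically standard normal and
asymptotically independent of $z$. For $k\ge1$ we have $hJ\Rightarrow|\xi|^2$,
and for $k=0$ we have $J=\lambda\ell$. This proves (i).

For (ii) and (iii) we need the following averaging property. If functions
$\chi_\eta(x)$ have a common polynomial bound and converge locally uniformly to
a constant $\chi$, then
\begin{equation}
\label{av}
\Ex\left[J^{-p/2}\chi_\eta(z)\right]=(\chi+o(1))\,\Ex J^{-p/2}.
\end{equation}
This is trivial for $k=0$. For $k\ge1$ we have $J^{-p/2}\le Ch^{p/2}$ on
$|z|\ge1$, while $\Ex J^{-p/2}\ge ch^{p/2}$. So the relative contribution of
$|z|>B$ tends to zero as $B\to\infty$, uniformly in $\eta$, and \eqref{av} follows.

Take $\chi_\eta(x)=\Ex^x|u^*|^p$. By \eqref{bvm} and $|u^*|\le C\Xi$, it
satisfies these assumptions with $\chi=c_p$. The vector $(\sqrt{\mu_j}z_j)$ has
the law of $\xi$ multiplied by a matrix tending to the identity. Therefore
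\[
\Ex|\vt^H-\vt_0|^p\sim c_p\,\Ex(\eta/J)^{p/2}
\sim c_p\,\eta^{3p/4}\,\Ex\left(|\xi|^2+s^2\right)^{-p/2},\qquad s^2=\lambda h\ell .
\]
This is the first relation in (ii). For $p<k$ the last expectation tends to
$\Ex|\xi|^{-p}$. Let $\varphi_0=(2\pi)^{-k/2}(\det\Sigma)^{-1/2}$ be the density
of $\xi$ at zero. For $p=k$, polar coordinates show that the expectation is
equivalent to
\[
\varphi_0\,\frac{2\pi^{k/2}}{\Gamma(k/2)}\,\ln\frac1s,
\qquad\text{where }\ \ln\frac1s\sim\frac\ell4 .
\]
For $p>k$, the substitution $\xi=sx$ and dominated convergence give the equivalent
\[
\varphi_0\,s^{k-p}\int_{\mathbb R^k}(1+|x|^2)^{-p/2}\dd x
=\varphi_0\,s^{k-p}\,\frac{\pi^{k/2}\,\Gamma((p-k)/2)}{\Gamma(p/2)} .
\]
This proves (ii).

To prove (iii), take $(\vt_0-\nu,\vt_0+\nu)$ as the parameter set, with the
uniform prior. Let ${\cal R}$ be the infimum over $d\in\mathbb R$ of the
posterior mean of $|\vt-d|^p$. For every estimator,
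\[
\sup_{|\vt-\vt_0|\le\nu}\Ex_\vt|\bar\vt_\varepsilon-\vt|^p\ge
\frac1{2\nu}\int_{\vt_0-\nu}^{\vt_0+\nu}\Ex_\theta{\cal R}\dd\theta .
\]
Apply the preceding results with an interior point $\theta$ as the true value.
For every $B>0$,
\begin{align*}
{\cal R}&\ge(\eta/J)^{p/2}\inf_d\int\left(|u-d|^p\wedge B\right)\Pi({\rm d}u)-C\pi_H\\
&\ge(\eta/J)^{p/2}\Big[\Ex\left(|\zeta|^p\wedge B\right)
-B\,\|\Pi-{\cal N}(\Delta_\eta,1)\|_{\rm TV}\Big]-C\pi_H .
\end{align*}
The second line holds because $\Ex(|\zeta-d|^p\wedge B)$ is smallest at $d=0$.
Use \eqref{bvm}, \eqref{neg} and \eqref{av}, and then let $B\to\infty$. This
gives $\liminf\phi_p^{-1}\Ex_\theta{\cal R}\ge C_p(\theta)$. Fatou's lemma and
the continuity of $C_p$ yield the lower bound. Equality for the MLE and the BE
follows from the uniformity in (ii).
\end{proof}

\section{Discussions}

The product $S=fb$ no longer determines the accuracy. Let $a=0$, $\sigma=1$
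and $0<\alpha<\beta<T$. The two models below have the same $S$, but
\begin{align*}
f=1,\quad b=t-\vt:&\qquad
\Ex_{\vt_0}(\hat\vt_\varepsilon-\vt_0)^2\sim\frac{2\eta}{\ell},\\
f=t-\vt,\quad b=1:&\qquad
\Ex_{\vt_0}(\hat\vt_\varepsilon-\vt_0)^2\sim
\sqrt{\frac{\pi}{K\vt_0}}\;\frac{\eta^{5/4}}{\sqrt\ell}.
\end{align*}
In the second model $\sqrt{K\vt_0}\,\eta^{-3/4}(\hat\vt_\varepsilon-\vt_0)$
converges to the standard Cauchy law. The typical error is of order
$\eta^{3/4}$, whereas the root mean squared error is of order
$\eta^{5/8}\ell^{-1/4}$. By part (iii), no other estimator removes this gap in
the local minimax sense.

Next consider frequency estimation, the problem of \cite{CK}. Let
$f=\cos(\vt t)$ and $\sigma=1$, let $a$ and $b>0$ be constants, and suppose that
$(k-\frac12)\pi<\alpha T<\beta T<(k+\frac12)\pi$ for some $k\ge1$. Theorem
\ref{T1} applies with
\[
\tau_j=\frac{(j-\frac12)\pi}{\vt},\qquad
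\mu_j=\frac{K\tau_j^2}{\sqrt{b\vt}},\qquad
\lambda=\frac{b}{2\vt}\sum_{j=1}^k\tau_j^2 .
\]
The carrier $2+\cos(\vt t)$ is at least as strong as $\cos(\vt t)$ at every
instant. Yet by \eqref{reg} its mean squared error is of order $\eta$, against
$\eta^{3/2}$ for the weaker carrier with three or more zeros. The effect of
state noise found in \cite{K20} is also amplified. For $k\ge3$ the quadratic
risk is proportional to $\psi_\varepsilon^{-3/2}$ instead of
$\psi_\varepsilon^{-1}$.

The Fisher information does not give the attainable accuracy when $k\ge1$. By
\eqref{Z}, Lemma \ref{L3} and the decomposition of $D$ in Lemma \ref{L6}, it equals
\[
\eta^{-1}\,\Ex\int_0^T(\partial D|_{v=0})^2\dd t\sim\eta^{-3/2}\,\Ex|\xi|^2 .
\]
For $k=1$ and $k=2$ its inverse is of smaller order than the minimax quadratic
risk. For $k\ge3$ it has the right order but too small a constant, because
$\Ex|\xi|^{-2}>1/\Ex|\xi|^2$.

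{\sl Remark.} The theorem concerns a scalar parameter, the initial value
$Y_0=0$, and simple zeros that move with the parameter and stay inside $(0,T)$.
Multiple zeros, as for $f=1+\cos(\vt t)$, and zeros that cross an end of the
observation interval are not covered by our proof.

\end{document}
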